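# A short proof of rapid mixing for the discretized Dirichlet sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matsui, Motoki and Kamatani sample a discretized Dirichlet distribution by a Markov chain that redraws two coordinates at a time. They showed that, for all positive parameters, its mixing time is at most $(1/2)n(n-1)\ln((\Delta-n)\varepsilon^{-1})$, rounded up to a whole number of steps. Here $n\ge2$ is the dimension, $1/\Delta$ is the grid size with $\Delta>n$, and $\varepsilon\in(0,1)$ is the error bound. We give a short, self-contained proof of the same bound. The difficulty lies in parameters below 1, for which the weights are not log-concave. We settle that case by one application of the definition of convexity.

## 1 Introduction

Bayesian methods in statistical genetics make frequent use of Dirichlet random vectors. Niu et al. [10] draw them to update haplotype frequencies, and Pritchard et al. [11] draw them to update allele frequencies and admixture proportions. The parameters change during such a computation and may be small, so one wants a sampler whose guarantee does not depend on them.

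Matsui, Motoki and Kamatani [8] gave such a sampler for a discretized Dirichlet distribution, and bounded its mixing time by the path coupling method of Bubley and Dyer [2]; see also [7, 9]. Their proof rests on inequalities between the distribution of two coordinates with sum $b$ and that of two coordinates with sum $b+1$. Kijima and Matsui [6] call these the *alternating inequalities*. They showed that the inequalities imply the mixing bound, and that they hold for log-concave weights. The latter fact is a form of Efron's monotonicity theorem [3], and it has a short proof by likelihood ratios, given for example by Fu, Qin and Wang [4, Lemma 5.2].

The Dirichlet weight $k^{u-1}$, however, is log-concave only for $u\ge1$. For smaller parameters, the proof in [8] reduces the alternating inequalities to a comparison of two normalizing constants. It splits and regroups their terms, obtains an auxiliary function of four variables, and minimizes that function over both exponents by monotonicity and differentiation. We know of no shorter treatment of this range, although we have not examined the full texts of the later papers [7, 9].

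In this paper, we replace that calculation by a three-line estimate. After rescaling, the normalizing constant is a weighted sum of values of a convex function at the points $k/b$. Each such point lies between $k/(b+1)$ and $(k+1)/(b+1)$, and convexity shows that the sum increases with $b$. Each individual term decreases with $b$, so the probabilities themselves decrease, and the alternating inequalities follow. Comparing consecutive grids by convexity is a known idea: it underlies the theorem of Bennett and Jameson [1] on unweighted averages of convex functions. Our contribution is to apply it to the Dirichlet weights.

The remaining ingredients are standard, and we prove them in full. We treat large parameters by the likelihood ratio argument mentioned above. We couple copies of the chain by inverting distribution functions at a common random number, as in [4, 7], so there is no table of joint probabilities to verify. The path coupling idea of [2] then becomes a union bound.

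## 2 Markov Chain for the Sampler

Fix integers $n\ge2$ and $\Delta>n$, and real parameters $u_1,\dots,u_n\ge0$. (For $\Delta=n$ there is only one state. Zero parameters need no extra argument, so we allow them.) The *discretized Dirichlet distribution* is the probability distribution

$$g(\boldsymbol x)\propto\prod_{i=1}^n x_i^{u_i-1}\qquad\text{on}\qquad\Omega=\{\boldsymbol x\in\mathbb Z^n\mid x_1,\dots,x_n\ge1,\ x_1+\cdots+x_n=\Delta\}.$$

For an integer $b\ge2$ and reals $u,v\ge0$, put

$$f_b(k\mid u,v)=\frac{k^{u-1}(b-k)^{v-1}}{\sum_{l=1}^{b-1}l^{u-1}(b-l)^{v-1}},\qquad F_b(k\mid u,v)=\sum_{l=1}^k f_b(l\mid u,v)\qquad(1\le k\le b-1),$$

and $F_b(0\mid u,v)=0$. We omit $u,v$ when they are fixed. From a state $\boldsymbol x$, the chain $\mathcal M$ of [8] moves as follows.

**Step 1:** Choose one of the $N=n(n-1)/2$ pairs of indices $i<j$ uniformly, and let $b=x_i+x_j$.

**Step 2:** Draw $k$ from $f_b(\cdot\mid u_i,u_j)$, and replace $(x_i,x_j)$ by $(k,b-k)$.

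Step 2 redraws two coordinates from their conditional distribution under $g$ given the others, so $g$ is stationary. Let $P^t_{\boldsymbol x}$ be the distribution after $t$ transitions from $\boldsymbol x$. As usual (see [5]), the *total variation distance* and the *mixing time* are

$$\mathrm{D_{TV}}(g,P^t_{\boldsymbol x})=\max_{A\subseteq\Omega}|g(A)-P^t_{\boldsymbol x}(A)|,$$

$$\tau(\varepsilon)=\min\{t\in\mathbb Z_{\ge0}\mid \mathrm{D_{TV}}(g,P^{s}_{\boldsymbol x})\le\varepsilon\ \text{ for all } s\ge t \text{ and }\boldsymbol x\in\Omega\}.$$

**Theorem 1 (Matsui, Motoki and Kamatani [8]).** *For every $\boldsymbol x\in\Omega$ and every integer $t\ge1$,*

$$\mathrm{D_{TV}}(g,P^t_{\boldsymbol x})\le(\Delta-n)(1-1/N)^t.\tag{1}$$

*Consequently, for $0<\varepsilon<1$,*

$$\tau(\varepsilon)\le\left\lceil(1/2)n(n-1)\ln((\Delta-n)\varepsilon^{-1})\right\rceil.$$

The bound is printed in [8] without the ceiling, but rounding must be understood there as well. For example, if $n=2$, $\Delta=3$ and $u_1=u_2$, the distance at time 0 is $1/2$, so $\tau(0.4)\ge1>\ln2.5$. The contraction proved in [8] yields exactly (1).

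## 3 Analysis of Mixing Time

We define a joint process consisting of one copy $X^t_{\boldsymbol x}$ of the chain for each initial state $\boldsymbol x\in\Omega$. At each time, draw a uniform pair $i<j$ and a uniform number $\lambda\in(0,1]$, independently of each other and of the past. For $b\ge2$, put

$$K_b=\min\{k\mid F_b(k\mid u_i,u_j)\ge\lambda\}.$$

Every copy replaces its coordinates $i,j$ by $(K_b,b-K_b)$, where $b$ is the sum of these coordinates in that copy. Since $K_b$ has distribution $f_b(\cdot\mid u_i,u_j)$, every copy moves according to $\mathcal M$.

The next lemma compares copies whose sums differ by one.

**Lemma 1 (alternating inequalities).** *For all reals $u,v\ge0$ and integers $b\ge2$ and $0\le k\le b-1$,*

$$F_{b+1}(k\mid u,v)\le F_b(k\mid u,v)\le F_{b+1}(k+1\mid u,v).$$

This is the content of Lemma 2 of [8]. Our proof, including the convexity estimate, is in the Appendix.

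**Proof of Theorem 1.** For $k=K_b$, Lemma 1 gives

$$F_{b+1}(k-1)\le F_b(k-1)<\lambda\le F_b(k)\le F_{b+1}(k+1).$$

Hence $K_{b+1}\in\{K_b,K_b+1\}$. In other words, raising $b$ by one raises one entry of $(K_b,b-K_b)$ by one and leaves the other unchanged.

Call $\boldsymbol x,\boldsymbol y\in\Omega$ *adjacent* if $\|\boldsymbol x-\boldsymbol y\|_1=2$, that is, if one is obtained from the other by moving a unit between two coordinates. For such states, $x_i+x_j$ and $y_i+y_j$ differ by at most one. So the $\ell_1$ distance between the two updated pairs is

$$|(x_i+x_j)-(y_i+y_j)|\le|x_i-y_i|+|x_j-y_j|.$$

Thus adjacent copies stay adjacent until they merge, and merged copies stay together. They merge whenever $i,j$ are the two coordinates in which they currently differ, which has probability $1/N$ at each step. Therefore

$$\Pr[X^t_{\boldsymbol x}\ne X^t_{\boldsymbol y}]\le(1-1/N)^t\qquad\text{for adjacent }\boldsymbol x,\boldsymbol y.$$

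Any state $\boldsymbol x$ can be turned into any state $\boldsymbol y$ by moving units, one at a time, from coordinates that are too large to coordinates that are too small. This gives a path of adjacent states of length $\sum_i\max\{x_i-y_i,0\}\le\sum_i(x_i-1)=\Delta-n$. A union bound along the path shows that, for every $A\subseteq\Omega$,

$$|P^t_{\boldsymbol x}(A)-P^t_{\boldsymbol y}(A)|\le\Pr[X^t_{\boldsymbol x}\ne X^t_{\boldsymbol y}]\le(\Delta-n)(1-1/N)^t.$$

Since $g=\sum_{\boldsymbol y}g(\boldsymbol y)P^t_{\boldsymbol y}$, averaging over $\boldsymbol y$ proves (1). The bound on $\tau(\varepsilon)$ follows from $1-1/N\le e^{-1/N}$. □

## 4 Conclusion

We have reproved the mixing bound of [8] with the same constant and for the whole range of parameters. In the range where log-concavity fails, the proof needs only that $(1-s)^{v-1}$ is positive, increasing and convex in $s\in[0,1)$ for $v<1$, and that $k^u$ is non-decreasing in $k$ for $u\ge0$.

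## Appendix

**Proof of Lemma 1.** Exchanging the two coordinates gives $F_b(k\mid u,v)=1-F_b(b-1-k\mid v,u)$. So the right inequality is the left one with $(k,u,v)$ replaced by $(b-1-k,v,u)$, and we need only prove the left one.

Put $f_b(b)=0$. The differences $f_{b+1}(k)-f_b(k)$, for $k=1,\dots,b$, sum to zero, and the last one is positive. It suffices to show that no positive difference precedes a negative one. Their partial sums $F_{b+1}(k)-F_b(k)$ then fall from zero and rise back to zero, and so are never positive.

**(a) The case $v\ge1$.** For $k<b$, the ratio $f_{b+1}(k)/f_b(k)$ is a positive constant times $(1+1/(b-k))^{v-1}$. This is non-decreasing in $k$, which gives the required order of signs.

**(b) The case $v<1$.** We show that $f_{b+1}(k)\le f_b(k)$ for every $k<b$. The function $\psi(s)=(1-s)^{v-1}$ is positive, increasing and convex on $[0,1)$, and

$$f_b(k)=\frac{k^{u-1}\psi(k/b)}{S_b},\qquad S_b=\sum_{k=1}^{b-1}k^{u-1}\psi(k/b).$$

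The numerator decreases with $b$, so it remains to prove $S_b\le S_{b+1}$. Write $\psi_k=\psi(k/(b+1))$ for $1\le k\le b$. Since

$$\frac kb=\Bigl(1-\frac kb\Bigr)\frac{k}{b+1}+\frac kb\cdot\frac{k+1}{b+1},$$

convexity gives

$$\begin{aligned}
S_b&\le\sum_{k=1}^{b-1}\Bigl(k^{u-1}-\frac{k^u}{b}\Bigr)\psi_k+\sum_{k=1}^{b-1}\frac{k^u}{b}\,\psi_{k+1}\\
&\le\sum_{k=1}^{b}\Bigl(k^{u-1}-\frac{k^u}{b}\Bigr)\psi_k+\sum_{k=1}^{b}\frac{k^u}{b}\,\psi_{k}\\
&=S_{b+1}.
\end{aligned}$$

In the second line, the term $k=b$ added to the first sum is zero. In the second sum we used $k^u\le(k+1)^u$, shifted the index, and added the positive term $k=1$. □
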